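\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Delays That Comparative Patience Must Discard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Whitmeyer's order, Alice is more patient than Bob if no delay of a prize stream costs her a larger share of its value than it costs him. Over long horizons this test fails to rank exponential discounters. We ask how much of it can be saved. A delay is a bundle of date-to-date moves, and we restrict the test to the bundles that can be formed from a chosen menu of moves. For exponential discounters with rates \(0<r_A<r_B\) and every finite horizon, we find a largest menu on which Alice passes. As the horizon grows, the share of moves that must be discarded tends to \(r_A/(r_A+r_B)\). To rank all exponential discounters over \(T\) periods, the least number of discards is \(\lfloor (T-1)^2/4\rfloor\), asymptotically half of the moves. Among menus that rank them all, the most demanding test is to postpone the whole stream by one period.
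\end{abstract}

\section{Introduction}

Someone who discounts the future at a lower rate ought to mind a delay less. For a single prize this is true. For a stream of prizes it can be false, and this paper asks how many kinds of delay have to be ruled out before it is true again.

Let Alice and Bob have discounting sequences \(\alpha\) and \(\beta\), and write \(\alpha\cdot x=\sum_t\alpha_tx_t\). \citet{W} calls Alice more patient than Bob if
\begin{equation}\label{test}
\frac{\alpha\cdot x}{\alpha\cdot y}\le\frac{\beta\cdot x}{\beta\cdot y}
\end{equation}
whenever \(y\) is obtained from a nonnegative stream \(x\) by delaying prizes. He characterizes this relation and shows that it is very demanding. Two distinct exponential discounters cease to be comparable once the horizon is long enough. For example, suppose Alice's discount factor is \(1/2\) and Bob's is \(1/4\), and let \(x=(1,1,0)\) and \(y=(1,0,1)\). Then the left side of \eqref{test} is \(6/5\), and the right side is only \(20/17\).

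Each part of this example is harmless. Neither agent minds that the first prize stays put, and Bob minds more than Alice that the second one slips. The ranking reverses only when the parts are bundled, as in the paradox of \citet{Simpson}. One might therefore hope that a few bad ingredients are to blame, and that the criterion would rank exponential discounters once they were removed.

We show that this hope fails, and by exactly how much. A \emph{move} sends a prize from a date \(s\) to a date \(t\ge s\), so there are \(T(T+1)/2\) moves over \(T\) periods. A \emph{menu} is any set of moves. Alice is more patient than Bob \emph{on a menu} if \eqref{test} holds for every delay assembled from its moves, in any quantities. Whitmeyer's definition uses the full menu. The larger the menu, the wider the range of reschedulings for which we can predict who loses more.

Our main result, Theorem \ref{main}, finds a largest such menu for every pair of exponential discounters and every finite horizon. If the discount rates are \(0<r_A<r_B\), then
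\[
\frac{\text{least number of moves to discard}}{\text{number of moves}}\;\longrightarrow\;\frac{r_A}{r_A+r_B}\qquad\text{as }T\to\infty.
\]
Even when Bob's rate is twice Alice's, a third of the moves must go. The limit is the same for any two discounting sequences with these long-run rates, including quasi-hyperbolic ones. It also survives if \eqref{test} is allowed to fail by a factor that grows subexponentially with \(T\). Corollary \ref{share} gives the full asymptotic trade-off between the tolerance and the share discarded.

We then ask for a single menu that ranks all exponential discounters. Such a menu must omit \(\lfloor(T-1)^2/4\rfloor\) moves. That many omissions also suffice to rank every pair with \(\alpha_t/\beta_t\) increasing, which is the patience order of \citet{QS13} (Proposition \ref{half}). Theorem \ref{strongest} describes all the menus that rank exponential discounters, and shows that postponing the whole stream by one period is the most demanding test among them. In particular, none of these menus can reject a Quah--Strulovici comparison in which one of the agents has decreasing impatience. On that domain, ranking exponential discounters means giving up everything that Whitmeyer's order adds to theirs.

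The closest work is \citet{W}. In our terms, his Theorem 3.8 determines when no move needs to be discarded. We know of no earlier estimate of the number otherwise. The order of \citet{QS13} is the opposite extreme, in which every move is tested but none are bundled. \citet{BO} develop other comparisons of delay aversion, based on preferences over streams.

Several of our tools have precedents. That reversals can be detected two moves at a time is an instance of the pairwise condition for aggregating single crossing in \citet{QS12}. It also resembles the use of two-point background risks by \citet{Pratt}. Corollary \ref{DI} is a temporal counterpart of the results of \citet{KRW} and \citet{Nachman} on preserving comparative risk aversion under background risk. Bounding an antichain by a partition into chains goes back at least to \citet{Dilworth}, and we use a standard comparative statics argument \citep{Topkis}. What we add is that the reversing pairs of moves form a partial order, together with an optimal chain partition of this order for exponential discounters.

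\section{Dominance on a Menu}

The horizon is \(T\in\mathbb N\cup\{\infty\}\), and dates are the positive integers \(t\le T\). A discounting sequence is strictly positive, decreasing and summable. Monotonicity is weak unless we say otherwise.

A \emph{move} is a pair of dates \((s,t)\) with \(s\le t\), and its \emph{length} is \(t-s\). Leaving a prize in place counts as a move, of length zero. A \emph{menu} is a set of moves.

\begin{definition}
Stream \(x\) \emph{dominates} \(y\) \emph{on} the menu \(M\), written \(x\trianglerighteq_M y\), if there are summable weights \(w_{st}\ge0\), not all zero and vanishing outside \(M\), such that \(x_s=\sum_tw_{st}\) and \(y_t=\sum_sw_{st}\) at all dates.
\end{definition}

On the full menu we recover the pairs that Whitmeyer tests: nonzero, nonnegative streams with equal totals such that \(\sum_{t\le p}x_t\ge\sum_{t\le p}y_t\) for every \(p\). To obtain weights for such a pair, lay out both streams in date order along one interval and match prizes by position. Let
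\[
R(x,y)\coloneqq\frac{\alpha\cdot x}{\alpha\cdot y}\bigg/\frac{\beta\cdot x}{\beta\cdot y}.
\]

\begin{definition}
Alice is \emph{more patient than} Bob \emph{on} \(M\) if \(R(x,y)\le1\) whenever \(x\trianglerighteq_My\). For finite \(T\) and a tolerance \(K>0\), let \(D_T(\alpha,\beta;K)\) be the least number of moves omitted by a menu \(M\) such that \(R(x,y)\le K\) whenever \(x\trianglerighteq_My\). We write \(D_T(\alpha,\beta)\) when \(K=1\).
\end{definition}

Any collection of pairs \((x,y)\) that is closed under addition and positive scaling contains all bundles of the single moves that it contains. So if \eqref{test} holds throughout such a collection, at least \(D_T(\alpha,\beta)\) single moves are missing from it, whether or not it comes from a menu.

For the rest of this section, suppose that \(\theta_t\coloneqq\alpha_t/\beta_t\) is increasing. This says exactly that each move passes the test on its own. For a move \(m=(s,t)\) and \(\lambda>0\) with \(\lambda\ne\beta_t/\beta_s\), define
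\begin{equation}\label{f}
f_m(\lambda)\coloneqq\frac{\alpha_t-\lambda\alpha_s}{\beta_t-\lambda\beta_s}
=\theta_t+\frac{\lambda\beta_s(\theta_t-\theta_s)}{\beta_t-\lambda\beta_s}
=\theta_s+\frac{\beta_t(\theta_t-\theta_s)}{\beta_t-\lambda\beta_s}.
\end{equation}
The last two expressions show that \(f_m\) is increasing on each side of \(\beta_t/\beta_s\), and that
\begin{equation}\label{fbounds}
f_m(\lambda)\ge\theta_t\ \text{ if }\lambda<\beta_t/\beta_s,
\qquad
f_m(\lambda)\le\theta_s\ \text{ if }\lambda>\beta_t/\beta_s.
\end{equation}

\begin{definition}\label{conflict}
For moves \(m=(s,t)\) and \(m'=(u,v)\), write \(m\prec m'\) if there is a \(\lambda\) such that
\[
\frac{\alpha_v}{\alpha_u}<\lambda<\frac{\beta_t}{\beta_s}
\qquad\text{and}\qquad f_m(\lambda)<f_{m'}(\lambda).
\]
We then say that the moves \emph{conflict}, with \emph{witness} \(\lambda\).
\end{definition}

A witness exceeds \(\beta_v/\beta_u\), because \(\beta_v/\beta_u\le\alpha_v/\alpha_u\). The next result identifies the menus on which Alice passes with the antichains of a partial order.

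\begin{proposition}\label{poset}
Let \(\alpha_t/\beta_t\) be increasing. Then \(\prec\) is a strict partial order, and \((s,t)\prec(u,v)\) implies \(t<u<v\). Alice is more patient than Bob on \(M\) if and only if no two moves in \(M\) conflict.
\end{proposition}

\begin{proof}
Let \(m=(s,t)\prec m'=(u,v)\) with witness \(\lambda\). By \eqref{fbounds}, \(\theta_t\le f_m(\lambda)<f_{m'}(\lambda)\le\theta_u\), so \(t<u\). In particular, \(\prec\) is irreflexive. Also \(\alpha_v/\alpha_u<\lambda<1\), so \(u<v\).

Suppose in addition that \(m'\prec m''=(u',v')\) with witness \(\mu\). Then
\[
\frac{\beta_{v'}}{\beta_{u'}}\le\frac{\alpha_{v'}}{\alpha_{u'}}<\mu<\frac{\beta_v}{\beta_u}<\lambda<\frac{\beta_t}{\beta_s}.
\]
By \eqref{fbounds} and the monotonicity of \(f_{m''}\) on \([\mu,\lambda]\),
\[
f_m(\lambda)<f_{m'}(\lambda)\le\theta_u\le\theta_v\le f_{m'}(\mu)<f_{m''}(\mu)\le f_{m''}(\lambda).
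\]
Thus \(\lambda\) witnesses \(m\prec m''\). It remains to prove the equivalence.

\medskip\noindent\((\Rightarrow)\) Suppose \(M\) contains \(m=(s,t)\prec m'=(u,v)\) with witness \(\lambda\). Give \(m\) the weight \(1/(\beta_t-\lambda\beta_s)\) and \(m'\) the weight \(1/(\lambda\beta_u-\beta_v)\). The resulting streams satisfy
\[
\beta\cdot(y-\lambda x)=0\qquad\text{and}\qquad\alpha\cdot(y-\lambda x)=f_m(\lambda)-f_{m'}(\lambda)<0.
\]
Hence \(R(x,y)>1\).

\medskip\noindent\((\Leftarrow)\) Suppose that weights \(w\) on \(M\) give \(R(x,y)>1\), and let \(\lambda=(\beta\cdot y)/(\beta\cdot x)\). For \(m=(s,t)\), put \(p_m=\alpha_t-\lambda\alpha_s\) and \(q_m=\beta_t-\lambda\beta_s\). Then
\[
\sum_mw_mp_m<0=\sum_mw_mq_m,
\]
and both sums converge absolutely. Since \(p_m\ge\theta_tq_m\), moves with \(q_m=0\) have \(p_m\ge0\). Dropping them gives
\[
\sum_{q_m>0}w_mq_mf_m(\lambda)<\sum_{q_m<0}w_m|q_m|f_m(\lambda).
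\]
The coefficients \(w_m|q_m|\) have the same total on the two sides, and it is positive because the inequality is strict. So there are \(m,m'\in M\) with \(q_m>0>q_{m'}\) and \(f_m(\lambda)<f_{m'}(\lambda)\). By \eqref{fbounds}, \(f_m(\lambda)>0\). Therefore \(f_{m'}(\lambda)>0\), and so \(p_{m'}<0\). The inequalities \(p_{m'}<0<q_m\) are the bounds on \(\lambda\) in Definition \ref{conflict}, and hence \(m\prec m'\).
\end{proof}

\section{Relative Patience on the Best Menus}

We now find a largest antichain for exponential discounters. Let
\[
\alpha_t=a^{t-1},\qquad\beta_t=b^{t-1},\qquad a=e^{-r_A},\qquad b=e^{-r_B},\qquad 0<r_A<r_B,
\]
and put \(\theta=a/b>1\). For integers \(k\ge0\) and \(\ell\) with \(a^\ell<b^k\), which forces \(\ell>k\), define
\begin{equation}\label{C}
C(k,\ell)\coloneqq\theta^\ell\left(\frac{\sqrt{(a^k-a^\ell)(b^k-b^\ell)}+\sqrt{(a^k-b^k)(a^\ell-b^\ell)}}{b^k-a^\ell}\right)^{2}.
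\end{equation}
This number determines how far apart moves of lengths \(k\) and \(\ell\) must be in order to conflict. Proofs not given in this section are in Appendix \ref{app}.

\begin{lemma}\label{span}
For these discounters, two moves satisfy \((s,s+k)\prec(v-\ell,v)\) if and only if \(a^\ell<b^k\) and \(\theta^{v-s}>C(k,\ell)\). Moreover, \(C(k,\ell)\ge\theta^{k+\ell}\), and \(C(k,\ell)\le4\theta^{k+\ell}\) if \(a^\ell\le b^k/4\).
\end{lemma}

By the lower bound, \(C(k,\cdot)\) attains its minimum. Fix a minimizer \(\ell_k\), and define
\[
N_k\coloneqq\min\{N\in\mathbb Z:\theta^N>C(k,\ell_k)\}.
\]
Then \(N_k>k+\ell_k\). In words, \(N_k\) is the shortest time from the start of a move of length \(k\) to the end of a later move that conflicts with it, and a move of length \(\ell_k\) achieves it. The crucial fact is that different lengths have different partners.

\begin{lemma}\label{partner}
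The sequence \(\ell_0,\ell_1,\ell_2,\dots\) is strictly increasing.
\end{lemma}

We can now state the main result. Write \(z^+=\max\{z,0\}\).

\begin{theorem}\label{main}
Let Alice and Bob be exponential discounters with \(1>a>b>0\), and let \(T\) be finite. The moves \((s,s+k)\) with \(s>T-N_k\) form a largest menu on which Alice is more patient than Bob, and
\[
D_T(\alpha,\beta)=\sum_{k\ge0}(T-N_k)^+.
\]
More generally, for every integer \(h\ge0\),
\[
D_T(\alpha,\beta;\theta^h)=\sum_{k\ge h}(T+h-N_k)^+.
\]
\end{theorem}

\begin{proof}
Call a move \((s,s+k)\) \emph{early} if \(s+N_k\le T\), and \emph{late} otherwise. Since \(N_k>k\), there are \((T-N_k)^+\) early moves of length \(k\). If \((s,s+k)\prec(u,v)\), then \(v-s\ge N_k\) by Lemma \ref{span}, so \((s,s+k)\) is early. Thus no two late moves conflict. By Proposition \ref{poset}, Alice is more patient than Bob on the menu of late moves.

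To see that no menu is larger, send each early move to
\[
\varphi(s,s+k)\coloneqq(s+N_k-\ell_k,\ s+N_k).
\]
This is a move within the horizon, and \(m\prec\varphi(m)\) by Lemma \ref{span}. The map \(\varphi\) is injective: by Lemma \ref{partner} the length of the image determines \(k\), and its end date then determines \(s\). As \(\varphi\) strictly increases lengths, iterating it from any move leads to a late move. By injectivity, the moves leading to a given late move form a single path
\[
m\prec\varphi(m)\prec\varphi^2(m)\prec\cdots.
\]
These paths partition the moves, with one path for each late move. Since \(\prec\) is transitive, any two moves on a path conflict. A menu on which Alice is more patient than Bob therefore contains at most one move from each path. This proves the first assertion.

Now let \(h\ge0\). Postponing all of \(y\) by \(h\) periods multiplies \(R(x,y)\) by \(\theta^{-h}\). So \(M\) meets the tolerance \(\theta^h\) if and only if Alice is more patient than Bob on
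\[
\{(s,t+h):(s,t)\in M\},
\]
viewed as a menu for the horizon \(T+h\). The map \((s,t)\mapsto(s,t+h)\) is a bijection from all moves for the horizon \(T\) to the moves of length at least \(h\) for the horizon \(T+h\). Since \(\varphi\) increases lengths, the argument above applies within the latter set. The least number of omissions is the number of early moves in it, which is \(\sum_{k\ge h}(T+h-N_k)^+\).
\end{proof}

For the discounters of the introduction, \(N_0=2\), \(N_1=7\) and \(N_2=10\). Over ten periods, \(11\) of the \(55\) moves must be discarded.

The optimal menu does not depend on counting all moves equally. Both the start date and the length rise along each path. So the late moves also have the greatest total weight under any nonnegative weighting that is increasing in these two quantities.

Lemma \ref{span} implies that \(N_k=(1+r_B/r_A)k+O(1)\). Because Theorem \ref{main} allows for a tolerance, the resulting asymptotics extend beyond exponential discounting.

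\begin{corollary}\label{share}
Let \(\alpha\) and \(\beta\) be any infinite discounting sequences with long-run rates
\[
r_A=\lim_{t\to\infty}\frac{-\log\alpha_t}{t},\qquad r_B=\lim_{t\to\infty}\frac{-\log\beta_t}{t},\qquad0<r_A<r_B<\infty.
\]
Let \(K_T\ge1\) satisfy \((\log K_T)/T\to\tau\in[0,\infty)\). Then, using the first \(T\) terms of each sequence,
\[
\lim_{T\to\infty}\frac{D_T(\alpha,\beta;K_T)}{T(T+1)/2}
=\frac{r_A}{r_A+r_B}\left[\left(1-\frac{\tau\,r_B}{r_A(r_B-r_A)}\right)^{+}\right]^2.
\]
In particular, the limit is \(r_A/(r_A+r_B)\) if \(K_T=1\), or if \(K_T\) grows subexponentially.
\end{corollary}

This covers two quasi-hyperbolic discounters \citep{Laibson} whenever Alice has the larger long-run discount factor. It does not cover long-run rates that are zero or equal.

The optimal menu leans on the final date, since it keeps short moves only near the end. A menu that must be chosen independently of the horizon keeps a vanishing share of the moves.

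\begin{corollary}\label{infinite}
Let Alice and Bob be exponential discounters with \(1>a>b>0\), and let \(T=\infty\). If Alice is more patient than Bob on \(M\), then \(M\) contains only \(O(n)\) of the \(n(n+1)/2\) moves that end by date \(n\). The implied constant may depend on \(a\), \(b\) and \(M\).
\end{corollary}

\begin{proof}
We may assume that \(M\) contains some move \((s,s+k)\). By Lemma \ref{span}, it conflicts with every \((u,u+\ell)\) such that \(a^\ell\le b^k/4\) and \(\theta^{u-s-k}>4\). So there is a constant \(c\) such that every move in \(M\) has length at most \(c\) or starts by date \(c\).
\end{proof}

So far the menu has been tailored to Alice and Bob. A definition of comparative patience should use the same menu for everyone. Say that \(M\) \emph{ranks exponential discounters} if, for all discount factors \(1>a>b>0\), Alice is more patient than Bob on \(M\). We will use the following limit, which is immediate from \eqref{C}. For fixed \(\ell>k\),
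\begin{equation}\label{limit}
\text{if }b=a/2\text{ and }a\downarrow0,\text{ then eventually }a^\ell<b^k,\text{ and }C(k,\ell)\to2^{k+\ell}.
\end{equation}

\begin{proposition}\label{half}
Let \(T\) be finite. Every menu that ranks exponential discounters omits at least \(\lfloor(T-1)^2/4\rfloor\) moves. There is a menu omitting exactly this many on which Alice is more patient than Bob for all discounting sequences with \(\alpha_t/\beta_t\) increasing.
\end{proposition}

\begin{proof}
Take \(b=a/2\) with \(a\) small. By \eqref{limit}, \(C(k,k+1)<2^{2k+2}\), and hence \(N_k\le2k+2\), for all \(k\le T\). By Theorem \ref{main}, this pair alone forces at least
\[
\sum_{k\ge0}(T-2k-2)^+=\lfloor(T-1)^2/4\rfloor
\]
omissions.

For the construction, let \(d=\lceil T/2\rceil\) and take
\[
M=\{(s,t):s\le d\le t\}\cup\{(t,t):t>d\}.
\]
Every move in \(M\) ends at or after \(d\), and every move of positive length in \(M\) starts by \(d\). So \(M\) has no moves \((s,t)\) and \((u,v)\) with \(t<u<v\), and Proposition \ref{poset} applies. The menu has \(d(T-d)+T=\lfloor T^2/4\rfloor+T\) moves, which leaves out \(\lfloor(T-1)^2/4\rfloor\).
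\end{proof}

Size is one measure of a menu. Another is how much it demands of the two agents. Our last theorem describes all the menus that rank exponential discounters and finds a most demanding one. Let \(P\) be the menu of moves of length one. Thus \(x\trianglerighteq_Py\) means that \(y\) is the whole of \(x\) postponed by one period.

\begin{theorem}\label{strongest}
For any horizon, finite or infinite, and any menu \(M\), the following are equivalent.
\begin{enumerate}
\item[(i)] \(M\) ranks exponential discounters.
\item[(ii)] If \((s,t),(u,v)\in M\) and \(t<u\), then \(v-u\le t-s\).
\item[(iii)] For all discounting sequences, if Alice is more patient than Bob on \(P\), then she is more patient than Bob on \(M\).
\end{enumerate}
\end{theorem}

Condition (ii) says that after one move has ended, no longer move may start. To relate \(P\) to the order of \citet{QS13}, recall that \(\alpha\) has \emph{decreasing impatience} if \(\alpha_{t+1}/\alpha_t\) is increasing \citep{Prelec}. Exponential, quasi-hyperbolic and hyperbolic discounting all have this property.

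\begin{corollary}\label{DI}
Suppose that at least one of Alice and Bob has decreasing impatience. Then Alice is more patient than Bob on every menu that ranks exponential discounters if and only if \(\alpha_t/\beta_t\) is increasing.
\end{corollary}

\begin{proof}
\((\Rightarrow)\) Apply the test to the single moves of \(P\).

\medskip\noindent\((\Leftarrow)\) By Theorem \ref{strongest} and Proposition \ref{poset}, it suffices to exclude a conflict \((s,s+1)\prec(u,u+1)\). This would require \(u>s\) and \(\alpha_{u+1}/\alpha_u<\beta_{s+1}/\beta_s\). But, depending on which agent has decreasing impatience, we have either
\[
\frac{\alpha_{u+1}}{\alpha_u}\ge\frac{\alpha_{s+1}}{\alpha_s}\ge\frac{\beta_{s+1}}{\beta_s}
\qquad\text{or}\qquad
\frac{\alpha_{u+1}}{\alpha_u}\ge\frac{\beta_{u+1}}{\beta_u}\ge\frac{\beta_{s+1}}{\beta_s}.\qedhere
\]
\end{proof}

The assumption of decreasing impatience cannot be dropped. With \(\alpha=(1,1,1,\tfrac12)\) and \(\beta=(1,1,\tfrac12,\tfrac14)\), the ratio \(\alpha_t/\beta_t\) is increasing. Yet postponing \(x=(1,0,1,0)\) by one period makes the left side of \eqref{test} equal to \(4/3\) and the right side \(6/5\).

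\appendix

\section{Omitted Proofs}\label{app}

\subsection{Lemma \ref{span} Proof}

\begin{proof}
For \(m=(s,s+k)\) and \(m'=(v-\ell,v)\), a witness must lie in \((a^\ell,b^k)\). On that interval,
\[
f_m(\lambda)=\theta^{s-1}\frac{a^k-\lambda}{b^k-\lambda}
\qquad\text{and}\qquad
f_{m'}(\lambda)=\theta^{v-\ell-1}\frac{\lambda-a^\ell}{\lambda-b^\ell}.
\]
Hence \(m\prec m'\) if and only if \(a^\ell<b^k\) and
\[
\theta^{v-s}>\theta^\ell\inf_{a^\ell<\lambda<b^k}G(\lambda),
\qquad\text{where}\quad
G(\lambda)\coloneqq\frac{a^k-\lambda}{b^k-\lambda}\cdot\frac{\lambda-b^\ell}{\lambda-a^\ell}.
\]
Substituting \(\lambda=(a^\ell+zb^k)/(1+z)\), with \(z\in(0,\infty)\), gives
\[
G(\lambda)=\frac{\bigl[(a^k-a^\ell)+z(a^k-b^k)\bigr]\bigl[(b^k-b^\ell)+z^{-1}(a^\ell-b^\ell)\bigr]}{(b^k-a^\ell)^2}.
\]
Expand the product and use \(\inf_{z>0}(pz+q/z)=2\sqrt{pq}\), which holds for all \(p,q\ge0\). This yields \(\theta^\ell\inf G=C(k,\ell)\).

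In the definition of \(G\), the first factor is at least \(\theta^k\) and the second is at least \(1\). So \(C(k,\ell)\ge\theta^{k+\ell}\). If \(a^\ell\le b^k/4\), then at \(\lambda=b^k/2\) the first factor is at most \(2\theta^k\) and the second is at most \(2\). So \(C(k,\ell)\le4\theta^{k+\ell}\).
\end{proof}

\subsection{Lemma \ref{partner} Proof}

\begin{proof}
We show that \(j_k\coloneqq\ell_k-k\) is increasing. For real \(j>0\) and \(1\le\omega<a^{-j}\), put
\[
U=\omega(1-a^j)(1-b^j),\qquad V=(\omega-1)(\omega a^j-b^j),\qquad
F(\omega,j)=2\log\frac{\sqrt U+\sqrt V}{1-\omega a^j}.
\]
Dividing the numerator and denominator in \eqref{C} by \(b^k\) gives
\begin{equation}\label{CF}
\log C(k,k+j)=(k+j)\log\theta+F(\theta^k,j).
\end{equation}
Expanding shows that \(U-V=(\omega-b^j)(1-\omega a^j)>0\). So \(\chi\coloneqq V/U\) lies in \([0,1)\), and
\[
F(\omega,j)=\log\frac{\omega-b^j}{1-\omega a^j}+\log\frac{1+\sqrt\chi}{1-\sqrt\chi}.
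\]
For \(\omega>1\), differentiation gives
\begin{equation}\label{deriv}
\omega\,\frac{\partial F}{\partial\omega}
=\frac{\omega}{\omega-b^j}+\frac{\omega a^j}{1-\omega a^j}
+\frac{\sqrt\chi}{1-\chi}\left(\frac1{\omega-1}+\frac{\omega}{\omega-\theta^{-j}}\right).
\end{equation}

We claim that \eqref{deriv} is strictly decreasing in \(j\). The first two terms and the expression in parentheses are positive and strictly decreasing in \(j\). Since \(\sqrt\chi/(1-\chi)\) increases with \(\chi\), it remains to check that \(\chi\) decreases in \(j\). Write
\[
\chi=\left(1-\frac1\omega\right)\left[\frac{(\omega-1)a^j}{(1-a^j)(1-b^j)}+\left(\frac1{1-a^j}-\frac1{1-b^j}\right)\right].
\]
The first term in the square brackets is decreasing in \(j\). The second has derivative
\[
\frac{r_B}{4\sinh^2(r_Bj/2)}-\frac{r_A}{4\sinh^2(r_Aj/2)}.
\]
This is negative, because \(r_A<r_B\) and \(z/\sinh^2z\) is strictly decreasing for \(z>0\). The claim follows.

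Consequently, if \(j'<j\), then \(F(\omega,j)-F(\omega,j')\) is strictly decreasing in \(\omega\) on \([1,a^{-j'})\). The endpoint \(\omega=1\) is included by continuity.

Suppose now that \(j'\coloneqq j_{k+1}<j\coloneqq j_k\). Since \(j'\) is feasible for \(k+1\), we have \(\theta^{k+1}<a^{-j'}\). So both \(j\) and \(j'\) are feasible for both \(k\) and \(k+1\). By \eqref{CF} and the optimality of \(j\) for \(k\),
\[
\log\frac{C(k+1,k+1+j)}{C(k+1,k+1+j')}<\log\frac{C(k,k+j)}{C(k,k+j')}\le0.
\]
This contradicts the optimality of \(j'\) for \(k+1\). Hence \(j_{k+1}\ge j_k\), that is, \(\ell_{k+1}\ge\ell_k+1\).
\end{proof}

\subsection{Corollary \ref{share} Proof}

\begin{proof}
Consider first the exponential pair with \(a=e^{-r_A}\) and \(b=e^{-r_B}\). Let \(E_T(h)\) be its value of \(D_T\) at tolerance \(\theta^h\), and put \(g=1+r_B/r_A\).

Since \(a^{\ell_k}<b^k\), we have \(N_k>k+\ell_k>gk\). For the opposite bound, take \(\ell=\lceil(kr_B+\log4)/r_A\rceil\), so that \(a^\ell\le b^k/4\). Lemma \ref{span} gives
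\[
N_k\le1+k+\ell+\frac{\log4}{\log\theta}\le gk+c,
\]
where \(c\) depends only on the two rates. Substitute \(k=h+i\) in Theorem \ref{main}. Replacing \(N_k\) by \(gk\) changes at most \(T\) terms, each by at most \(c\). So, uniformly over integers \(h\ge0\),
\begin{equation}\label{E}
E_T(h)=\sum_{i\ge0}\bigl(T-(g-1)h-gi\bigr)^++O(T)
=\frac{\bigl[(T-(g-1)h)^+\bigr]^2}{2g}+O(T).
\end{equation}

For \(-T<h<0\), take an optimal menu for the horizon \(T-|h|\) and tolerance \(1\), and lengthen each of its moves by \(|h|\). The result is a menu for the horizon \(T\) that meets the tolerance \(\theta^h\). At most \(|h|T\) moves have length less than \(|h|\), so
\begin{equation}\label{Eneg}
E_T(h)\le E_{T-|h|}(0)+|h|T\le E_T(0)+|h|T,
\end{equation}
where the last step uses the formula in Theorem \ref{main}.

Now return to \(\alpha\) and \(\beta\). The assumption on their long-run rates implies that
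\[
\varepsilon_T\coloneqq\max_{t\le T}\,\max\left\{\left|\log\frac{\alpha_t}{a^{t-1}}\right|,\ \left|\log\frac{\beta_t}{b^{t-1}}\right|\right\}=o(T).
\]
For all nonzero, nonnegative \(x\) and \(y\), the value of \(\log R(x,y)\) differs from its value for the exponential pair by at most \(4\varepsilon_T\). Therefore
\[
E_T(\overline h_T)\le D_T(\alpha,\beta;K_T)\le E_T(\underline h_T),
\]
where
\[
\overline h_T=\left\lceil\frac{\log K_T+4\varepsilon_T}{r_B-r_A}\right\rceil\ge0
\qquad\text{and}\qquad
\underline h_T=\left\lfloor\frac{\log K_T-4\varepsilon_T}{r_B-r_A}\right\rfloor.
\]
Both \(\overline h_T/T\) and \(\underline h_T/T\) tend to \(\tau/(r_B-r_A)\). Apply \eqref{E}, using \eqref{Eneg} first whenever \(\underline h_T<0\). That case can occur for infinitely many \(T\) only if \(\tau=0\), and then its extra term is \(o(T^2)\). After division by \(T(T+1)/2\), both bounds tend to
\[
\frac1g\left[\left(1-\frac{(g-1)\tau}{r_B-r_A}\right)^+\right]^2,
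\]
which is the stated limit.
\end{proof}

\subsection{Theorem \ref{strongest} Proof}

\begin{proof}
(i) \(\Rightarrow\) (ii). Suppose that \(M\) contains \((s,t)\) and \((u,v)\) with \(t<u\) and with lengths \(k<\ell\), respectively. Then \(v-s\ge k+\ell+1\). Take \(b=a/2\) with \(a\) small. By \eqref{limit}, \(a^\ell<b^k\) and \(2^{v-s}>C(k,\ell)\). The two moves conflict by Lemma \ref{span}, so (i) fails by Proposition \ref{poset}.

\medskip\noindent(ii) \(\Rightarrow\) (iii). Let Alice be more patient than Bob on \(P\). Testing single moves shows that \(\theta_t=\alpha_t/\beta_t\) is increasing. By Proposition \ref{poset}, it suffices to show that \(M\) contains no conflict.

Suppose that \((s,t)\prec(u,v)\) in \(M\), with witness \(\lambda\), and let \(\ell=v-u\). Since \(t<u<v\), condition (ii) gives \(1\le\ell\le t-s\). Put \(s'=t-\ell\), so that \(s\le s'<t\) and \(\lambda<\beta_t/\beta_s\le\beta_t/\beta_{s'}\). In the expression
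\[
f_{(s,t)}(\lambda)=\theta_t+\frac{\lambda\beta_s(\theta_t-\theta_s)}{\beta_t-\lambda\beta_s}
\]
from \eqref{f}, replacing \(s\) by \(s'\) weakly lowers the nonnegative numerator and weakly raises the positive denominator. Thus \(\lambda\) also witnesses \((s',t)\prec(u,v)\).

Both of these moves have length \(\ell\). By Proposition \ref{poset}, there is a stream \(x\) with \(R(x,x^{\ell})>1\), where \(x^i\) denotes \(x\) postponed by \(i\) periods. But \(x^{i}\trianglerighteq_Px^{i+1}\) for \(0\le i<\ell\), so
\[
R(x,x^\ell)=\prod_{i=0}^{\ell-1}R(x^i,x^{i+1})\le1,
\]
a contradiction.

\medskip\noindent(iii) \(\Rightarrow\) (i). For exponential discounters with \(a>b\), every pair \(x\trianglerighteq_Py\) has \(R(x,y)=b/a<1\). So Alice is more patient than Bob on \(P\), and hence on \(M\).
\end{proof}

\end{document}
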